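# Curved source sets and saturation of the Levenberg–Marquardt method for nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask from which initial guesses the Levenberg–Marquardt method, with geometric parameters and the discrepancy principle, converges at a prescribed rate. Under the standard range invariance condition, and for initial guesses close to the solution, we construct one bi-Lipschitz map $\Phi$ such that each Hölder rate holds if and only if the image of the initial error under $\Phi$ lies in the corresponding source set of the linear theory. Up to the rate $\delta^{1/2}$ the map $\Phi$ can be omitted; beyond it, in general, it cannot. For the identification of a smooth potential from a positive state in dimension at most three, the threshold is $\delta^{5/9}$. In this problem there are arbitrarily small initial errors which satisfy every Hölder source condition and give exactly this rate.

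**Mathematics Subject Classification** 65J15 · 65J20 · 65N21

## 1 Introduction

Let $F:D(F)\subset X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces, and let $x^\dagger$ solve the ill-posed equation $F(x)=y$. Given data with $\|y^\delta-y\|\le\delta$ and an initial guess $x_0^\delta=x_0$, the Levenberg–Marquardt method computes

$$x_{k+1}^\delta=x_k^\delta-\big(\alpha_kI+F'(x_k^\delta)^*F'(x_k^\delta)\big)^{-1}F'(x_k^\delta)^*\big(F(x_k^\delta)-y^\delta\big).\tag{1.1}$$

We take $\alpha_k=\alpha_0r^k$ with $0<r<1$, fix $\tau>1$, and stop at the first index $k_\delta$ for which

$$\|F(x_{k_\delta}^\delta)-y^\delta\|\le\tau\delta.\tag{1.2}$$

For linear $F$, Hanke and Groetsch [6] showed that the source condition

$$x_0-x^\dagger\in\mathcal R\big((F'(x^\dagger)^*F'(x^\dagger))^\nu\big)\tag{1.3}$$

gives the rate $O(\delta^{2\nu/(1+2\nu)})$ for every $\nu>0$. For nonlinear $F$ satisfying a range invariance condition, Jin [9] obtained this rate for $0<\nu\le1/2$; see also Hochbruck and Hönig [8]. The same restriction on $\nu$ appears for adaptively chosen $\alpha_k$ [5, 11], for Landweber iteration [7], and for general spectral filters [10]. Higher rates are known for other schemes, such as methods of iteratively regularized Gauss–Newton type [13] and iterations preconditioned in Hilbert scales [11]. Tikhonov regularization with the discrepancy principle is known to saturate at $\delta^{1/2}$, see [12]. On the basis of an experiment with a potential identification problem, Jin [9, Example 2] suggested that (1.1) might also be limited to this rate when $F$ is nonlinear.

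In this paper we ask a question which, to our knowledge, has not been considered: *what is the set of initial guesses from which the method converges at a given rate?* Under the conditions on $F$ used in [9], we show that near $x^\dagger$ it is a curved copy of the linear source set. A single bi-Lipschitz map straightens all these sets at once. Thus the method has no saturation in the classical sense, since a dense set of nearby initial guesses gives $O(\delta^\theta)$ for every $\theta<1$. What saturates is the condition (1.3). We locate the threshold exactly: it is $\nu=1/2$ for the class of operators in [9], and $\nu=5/8$ for the potential identification problem.

The description of rates by spectral tails comes from the linear converse theory [1, 15]. Our construction adapts the idea of asymptotic equivalence from dynamical systems. The resulting sets are analogous to the nonlinear spectral manifolds of Foias and Saut [3], and the obstruction in Theorem 4 resembles the one found for the decay of Navier–Stokes flows in [14].

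Section 2 states the results and Sect. 3 collects preliminary estimates. The abstract theorems are proved in Sects. 4–6, and the potential problem is treated in Sects. 7 and 8. Section 9 returns to the computations in [9].

## 2 Main results

Let $T=F'(x^\dagger)$, $\mathcal A=T^*T$ and $\mathcal B=TT^*$. As in [9], we assume that the ball $B_\rho(x^\dagger)$ lies in $D(F)$, that for $x,z\in B_\rho(x^\dagger)$ there are bounded linear operators $Q(x,z)$ on $Y$ with

$$F'(x)=Q(x,z)F'(z),\qquad\|I-Q(x,z)\|\le K_0\|x-z\|,\tag{2.1}$$

and that

$$\|T\|^2\le\alpha_0.\tag{2.2}$$

By (2.1), all increments in (1.1) lie in $\mathcal N(T)^\perp$. We only consider $x_0-x^\dagger\in\mathcal N(T)^\perp$, so we replace $X$ by this subspace and assume that $T$ is injective.

Let $x_k$ be the iterates for exact data, and put $e_k=x_k-x^\dagger$. Throughout the paper,

$$e_0\in U:=\{e\in X:\|e\|<\eta\min(\rho,K_0^{-1})\},$$

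where $\eta>0$ is a sufficiently small number depending only on $\tau$ and $r$. The method is then well defined by [9, Theorem 1]. We use the notation

$$\pi_{m,k}(\lambda)=\prod_{j=m}^{k-1}\frac{\alpha_j}{\alpha_j+\lambda},\qquad\pi_k=\pi_{0,k},\qquad|z|_k^2=\|z\|^2+\alpha_k^{-1}\|Tz\|^2,\qquad\gamma_j=r^{j^2/4}.$$

For linear $F$ one has $e_k=\pi_k(\mathcal A)e_0$. Our first result says that, up to a quadratic remainder, the nonlinear iteration is the linear one started from a different point.

**Theorem 1** *Let (2.1) and (2.2) hold. There are a map $\Phi:U\to X$ with $\Phi(0)=0$ and a constant $C=C(r)$ such that*

$$\|\Phi(e)-\Phi(\tilde e)-(e-\tilde e)\|\le CK_0(\|e\|+\|\tilde e\|)\|e-\tilde e\|\le\tfrac12\|e-\tilde e\|\tag{2.3}$$

*for $e,\tilde e\in U$, and*

$$|e_k-\pi_k(\mathcal A)\Phi(e_0)|_k\le CK_0\sum_{m=0}^k\gamma_{k-m}|e_m|_m^2\tag{2.4}$$

*for $e_0\in U$ and $k\ge0$. In particular, $\Phi$ is a bi-Lipschitz homeomorphism of $U$ onto an open set containing $\frac12U$.*

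We call $\varphi:(0,\infty)\to(0,\infty)$ *admissible* if it is continuous and nondecreasing, $\varphi(0+)=0$, and there are $C,p>0$ with $\varphi(s\lambda)\le Cs^p\varphi(\lambda)$ for $s\ge1$ and $\lambda>0$. The associated rate $\psi$ is defined by $\psi(\sqrt\lambda\,\varphi(\lambda))=\varphi(\lambda)$. Let $E_\lambda$ be the spectral projection of $\mathcal A$ for $[0,\lambda]$, and set

$$X_\varphi=\{z\in X:\|E_\lambda z\|=O(\varphi(\lambda))\text{ as }\lambda\to0\}.$$

For $\varphi(\lambda)=\lambda^\nu$ we write $X_\nu$. In this case $\psi(\delta)=\delta^{2\nu/(1+2\nu)}$, and $\mathcal R(\mathcal A^\nu)\subset X_\nu\subset\mathcal R(\mathcal A^\mu)$ for $\mu<\nu$. We put $X_\infty=\bigcap_\nu X_\nu$ and denote the worst case error by

$$\mathcal E(\delta)=\sup\{\|x_{k_\delta}^\delta-x^\dagger\|:\|y^\delta-y\|\le\delta\}.$$

The symbol $\asymp$ denotes two-sided bounds up to constants, for small $\delta$ or $\lambda$.

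**Theorem 2** *Let (2.1) and (2.2) hold, let $e_0\in U$, and let $\varphi$ be admissible. The following are equivalent:*

(a) $\Phi(e_0)\in X_\varphi$;

(b) $|e_k|_k=O(\varphi(\alpha_k))$ *as $k\to\infty$;*

(c) $\mathcal E(\delta)=O(\psi(\delta))$ *as $\delta\to0$.*

*If $\|E_\lambda\Phi(e_0)\|\asymp\varphi(\lambda)$, then $\mathcal E(\delta)\asymp\psi(\delta)$.*

In particular, $\mathcal E(\delta)=O(\delta^\theta)$ for all $\theta<1$ when $e_0$ belongs to the dense subset $\Phi^{-1}(X_\infty)$ of $U$. Like (1.3), the map $\Phi$ depends on $x^\dagger$, so it describes the good initial guesses without providing a way to compute them. We next determine when $\Phi$ can be omitted.

**Theorem 3** (a) *Let (2.1) and (2.2) hold, $e_0\in U$ and $0<\nu\le1/2$. Then $\Phi(e_0)\in X_\nu$ if and only if $e_0\in X_\nu$.*

(b) *Let $\dim X=\infty$, let $T$ be any compact injective operator satisfying (2.2), and let $z^*$ be a unit eigenvector of $\mathcal A$ for its largest eigenvalue. For each admissible $\varphi$ with $\varphi(\lambda)=o(\lambda^{1/2})$ there is a quadratic polynomial $F$, satisfying (2.1) near $x^\dagger=0$ with $F'(0)=T$, such that $\mathcal E(\delta)=O(\psi(\delta))$ fails for $e_0=\varepsilon z^*$ and all small $\varepsilon>0$.*

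Finally we consider the identification of $a$ from $u$ in

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{2.5}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a smooth bounded domain, $X=Y=L^2(\Omega)$, and $F(a)=u$. We assume that $f$, $g$ and $a^\dagger\ge0$ are $C^\infty$ up to the boundary, that $u^\dagger=F(a^\dagger)>0$ on $\overline\Omega$, and that (2.2) holds. Condition (2.1) is then satisfied near $a^\dagger$, and $\mathcal A$ has a nonnegative unit eigenfunction $z^*$ for its largest eigenvalue; see Sect. 7. We write $a_m$ for the exact-data iterates, $u_m=F(a_m)$, and $\partial_n$ for the outer normal derivative.

**Theorem 4** *Under these assumptions on (2.5), the following hold for $e_0=a_0-a^\dagger\in U$.*

(a) *For $0<\nu\le5/8$, one has $\mathcal E(\delta)=O(\delta^{2\nu/(1+2\nu)})$ if and only if $e_0\in X_\nu$.*

(b) *Let $a_0\in C^\infty(\overline\Omega)$. Either $\mathcal E(\delta)=O(\delta^\theta)$ for every $\theta<1$, or*

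$$\mathcal E(\delta)\asymp\delta^{(4j+1)/(4j+5)}$$

*for an integer $j\ge0$. The case $j=0$ occurs if and only if $e_0|_{\partial\Omega}\not\equiv0$. If $e_0|_{\partial\Omega}=0$, the case $j=1$ occurs if and only if*

$$\kappa:=\Delta\Big(\frac{e_0}{u^\dagger}\Big)\Big|_{\partial\Omega}+\frac2{g^2}\sum_{m=0}^\infty\partial_n(u_m-u^\dagger)\,\partial_n(a_{m+1}-a_m)\not\equiv0.\tag{2.6}$$

*The series converges in $L^2(\partial\Omega)$.*

(c) *For $z=z^*$ and all small $\varepsilon>0$, the initial error $e_0=\varepsilon z\in X_\infty$ gives $\mathcal E(\delta)\asymp\delta^{5/9}$. Given any $z'\in X_\infty$, the same is true for $z=z'+sz^*$, with at most two exceptional values of $s\in\mathbb R$.*

(d) *For all small $\varepsilon>0$, the initial error $e_0=\Phi^{-1}(\varepsilon z^*)$ does not belong to $\mathcal R(\mathcal A^{5/8})$, but $\mathcal E(\delta)=O(\delta^\theta)$ for every $\theta<1$.*

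Thus, for $\nu>5/8$, the condition $e_0\in X_\nu$ is neither sufficient nor necessary for the corresponding rate. The reason is that each increment satisfies $\Delta((a_{m+1}-a_m)/u_m)=0$ on $\partial\Omega$. This boundary condition moves with the iterate, and the series in (2.6) is the accumulated defect.

We write $A\lesssim B$ for $A\le CB$. In Sects. 3 and 4 the constant depends only on $r$, and in (3.1) and (3.2) also on $\tau$. Later it may depend on the problem, on $\varphi$, on Sobolev orders and on $e_0$, but never on $k,m,\lambda,\delta$. In estimates that display the size $\varepsilon$ of $e_0$, it is independent of $e_0$. We abbreviate $t_k=|e_k|_k$ and $h_k=e_{k+1}-e_k$.

## 3 Preliminary estimates

We use the following results of [9, Lemmas 4–6 and Propositions 1–3], valid for $e_0\in U$. First, $t_k\to0$. Second, for $k\le k_\delta$,

$$\|x_k^\delta-x_k\|\lesssim\delta\alpha_k^{-1/2},\qquad\|F(x_k^\delta)-F(x_k)-y^\delta+y\|\le(1+CK_0\|e_0\|)\delta.\tag{3.1}$$

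Third, for $k\le l$,

$$\|x_k-x_l\|\lesssim\alpha_l^{-1/2}\|F(x_k)-y\|.\tag{3.2}$$

Let $P$ be the orthogonal projection onto $\overline{\mathcal R(T)}$. For $e\in2U$ put $Q_e=Q(x^\dagger+e,x^\dagger)P+I-P$. Then $F'(x^\dagger+e)=Q_eT$ and $Q_0=I$. By (2.1),

$$Q_e-Q_{\tilde e}=\big(Q(x^\dagger+e,x^\dagger+\tilde e)-I\big)Q_{\tilde e}P,$$

so $e\mapsto Q_e$ has Lipschitz constant at most $2K_0$. Moreover, $F(x^\dagger+e)-y=\bar Q_eTe$ with $\bar Q_e=\int_0^1Q_{se}\,ds$. In particular, $\|F(x_k)-y\|\asymp\|Te_k\|$. We introduce

$$\zeta_k=F(x_k)-y+F'(x_k)h_k,\qquad w_k=Te_{k+1}-Q_{e_k}^*\zeta_k.$$

The iteration for exact data then reads

$$\alpha_kh_k=-F'(x_k)^*\zeta_k=T^*(w_k-Te_{k+1}).\tag{3.3}$$

**Lemma 1** *There are maps $W_k:2U\to\mathcal L(Y)$, with $W_k(0)=0$ and Lipschitz constants $\lesssim K_0$, such that $w_k=W_k(e_k)Te_k$. Moreover, $\|\zeta_k\|\lesssim\|Te_k\|$ and*

$$\|w_k\|+\|\zeta_k-Te_{k+1}\|\lesssim K_0\|e_k\|\|Te_k\|\le K_0\alpha_k^{1/2}t_k^2.\tag{3.4}$$

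*Proof* Write $\alpha=\alpha_k$, $e=e_k$ and $Q=Q_e$. We have $\zeta_k=\alpha(\alpha I+Q\mathcal BQ^*)^{-1}\bar Q_eTe$, which gives the bound on $\zeta_k$. By (3.3),

$$w_k=Te-\alpha^{-1}(\alpha I+\mathcal B)Q^*\zeta_k=(I-G^{-1}\bar Q_e)Te,$$

where, with $R=\alpha(\alpha I+\mathcal B)^{-1}$,

$$G=(\alpha I+Q\mathcal BQ^*)(Q^*)^{-1}(\alpha I+\mathcal B)^{-1}=(Q^*)^{-1}R+Q(I-R).$$

Since $0\le R\le I$, the map $e\mapsto G$ has Lipschitz constant $\lesssim K_0$ uniformly in $\alpha$, and it equals $I$ at $e=0$. The same is therefore true of $G^{-1}\bar Q_e$. Finally, $\zeta_k-Te_{k+1}=(I-Q^*)\zeta_k-w_k$. □

**Lemma 2** *If $\alpha_k(z_{k+1}-z_k)=T^*(v_k-Tz_{k+1})$ for all $k$, then for $l<n$*

$$\|z_n\|^2+r\sum_{k=l+1}^n\alpha_k^{-1}\|Tz_k\|^2\le\|z_l\|^2+\sum_{k=l}^{n-1}\alpha_k^{-1}\|v_k\|^2.$$

*Proof* Sum the inequalities

$$\|z_{k+1}\|^2-\|z_k\|^2\le2(z_{k+1}-z_k,z_{k+1})\le\alpha_k^{-1}\big(\|v_k\|^2-\|Tz_{k+1}\|^2\big).\qquad\square$$

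The first estimate below is of the type used in [4, 11].

**Lemma 3** *For every $l\ge0$,*

$$\sup_{k>l}\|e_k\|^2+\sum_{k>l}\alpha_k^{-1}\|Te_k\|^2\lesssim\|e_l\|^2.\tag{3.5}$$

*If $\tilde w_k$ corresponds to a second initial error $\tilde e_0\in U$, then*

$$\Big(\sum_{k\ge0}\alpha_k^{-1}\|w_k-\tilde w_k\|^2\Big)^{1/2}\lesssim K_0(\|e_0\|+\|\tilde e_0\|)\|e_0-\tilde e_0\|.\tag{3.6}$$

*Proof* Put $b_k=\alpha_k^{-1/2}\|Te_k\|$, so that $b_0\le\|e_0\|$. As long as $e_k\in2U$, (3.4) gives $\alpha_k^{-1}\|w_k\|^2\le rb_k^2/2$. By Lemma 2 and induction,

$$\|e_n\|^2+\frac r2\sum_{k=1}^nb_k^2\le2\|e_0\|^2$$

for all $n$. Hence $K_0b_l\lesssim1$, and (3.4) also gives $\alpha_l^{-1}\|w_l\|^2\lesssim\|e_l\|^2$. Applying Lemma 2 from the index $l$ yields (3.5).

Now let $z_k=e_k-\tilde e_k$, let $V$ be the left side of (3.6), and let $Z^2=\sup_k\|z_k\|^2+\sum_k\alpha_k^{-1}\|Tz_k\|^2$. Both are finite. By Lemma 1,

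$$\|w_k-\tilde w_k\|\lesssim K_0\big(\|e_k\|\|Tz_k\|+\|z_k\|\|T\tilde e_k\|\big).$$

Thus $V\lesssim K_0(\|e_0\|+\|\tilde e_0\|)Z$ by (3.5), while Lemma 2 gives $Z\lesssim\|z_0\|+V$. For small $\eta$ this proves (3.6). □

Let $\chi_m$ be the indicator function of $[0,\alpha_m]$. We will use two elementary properties of the residual functions:

$$\frac1{\pi_m(\lambda)}=\prod_{i=1}^m\Big(1+r^i\frac\lambda{\alpha_m}\Big)\lesssim1\qquad(\lambda\le\alpha_m),\tag{3.7}$$

$$\frac\lambda{\alpha_m}\pi_{m,m+j}(\lambda)\le r^{j(j-1)/2}\qquad(\lambda\ge\alpha_m,\ j\ge1).\tag{3.8}$$

**Lemma 4** (a) *Let $\beta_m$ be Borel functions with $|\beta_m|\lesssim\chi_m$, and let $v_m\in Y$. Then*

$$\Big\|\sum_m\alpha_m^{-1}\beta_m(\mathcal A)T^*v_m\Big\|^2\lesssim\sum_m\alpha_m^{-1}\|v_m\|^2,$$

*and the series on the left converges whenever the right side is finite.*

(b) *For $z\in X$,*

$$\|E_{\alpha_k}z\|\lesssim\|\pi_k(\mathcal A)z\|\le|\pi_k(\mathcal A)z|_k\lesssim\sum_{m=0}^k\gamma_{k-m}\|E_{\alpha_m}z\|.$$

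*Proof* Since $\sum_m\alpha_m^{-1}\lambda\chi_m(\lambda)\le(1-r)^{-1}$, we have $\sum_m\alpha_m^{-1}\|T\beta_m(\mathcal A)z\|^2\lesssim\|z\|^2$. Part (a) follows by duality.

The first inequality in (b) follows from (3.7). For the last, split the spectrum into $[0,\alpha_k]$ and the intervals $(\alpha_m,\alpha_{m-1}]$, $1\le m\le k$. On such an interval, with $j=k-m$, (3.8) gives $(1+\lambda/\alpha_k)^{1/2}\pi_k(\lambda)\lesssim r^{j(j-2)/2}\lesssim\gamma_{j+1}$. □

**Lemma 5** *Let $c_j\ge0$ and $\omega_k>0$ satisfy $\Gamma:=\sup_k\sum_{m\le k}c_{k-m}\omega_m/\omega_k<\infty$. Suppose that*

$$t_k\le M\omega_k+\sum_{m\le k}c_{k-m}t_m^2\qquad(k\ge0).$$

*Then $t_k=O(\omega_k)$. If $2\Gamma\sup_mt_m\le1$, then $t_k\le2M\omega_k$.*

*Proof* Choose $n$ with $2\Gamma t_m\le1$ for $m\ge n$. Then $S_k=\max_{m\le k}t_m/\omega_m$ satisfies $S_k\le M+\Gamma\max_{m<n}t_m^2/\omega_m+S_k/2$. For the second assertion take $n=0$. □

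## 4 Proof of Theorem 1

Solving the recursion (3.3) gives

$$e_k=\pi_k(\mathcal A)e_0+\sum_{m<k}\alpha_m^{-1}\pi_{m,k}(\mathcal A)T^*w_m.\tag{4.1}$$

We would like to transport the $m$th nonlinear term back to step zero by dividing by $\pi_m$. By (3.7) this is stable for $\lambda\le\alpha_m$, and by (3.8) the remaining part is quickly damped. We therefore define

$$\Phi(e_0)=e_0+\sum_{m=0}^\infty\alpha_m^{-1}\Big(\frac{\chi_m}{\pi_m}\Big)(\mathcal A)\,T^*w_m.\tag{4.2}$$

Lemma 4(a), (3.6) and (3.7) show that the series converges and that (2.3) holds. The assertions on the image of $\Phi$ follow from the contraction principle.

Subtracting $\pi_k(\mathcal A)\Phi(e_0)$ from (4.1), we obtain

$$e_k-\pi_k(\mathcal A)\Phi(e_0)=\sum_{m<k}\alpha_m^{-1}\big((1-\chi_m)\pi_{m,k}\big)(\mathcal A)T^*w_m-\sum_{m\ge k}\alpha_m^{-1}\Big(\frac{\pi_k\chi_m}{\pi_m}\Big)(\mathcal A)T^*w_m.$$

For $j=k-m\ge1$ and $\lambda>\alpha_m$, (3.8) gives

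$$\alpha_m^{-1}\lambda^{1/2}(1+\lambda/\alpha_k)^{1/2}\pi_{m,k}(\lambda)\le\sqrt2\,\alpha_k^{-1/2}r^{j(j-1)/2}\lesssim\alpha_m^{-1/2}\gamma_j.$$

By (3.4), the $m$th term of the first sum thus has $|\cdot|_k$-norm $\lesssim K_0\gamma_{k-m}t_m^2$.

The second sum lies in the range of $E_{\alpha_k}$, where $|\cdot|_k\le\sqrt2\|\cdot\|$. By Lemma 4(a), (3.4) and (3.5), its norm is at most a constant times

$$K_0\sup_{m\ge k}\|e_m\|\Big(\sum_{m\ge k}\alpha_m^{-1}\|Te_m\|^2\Big)^{1/2}\lesssim K_0t_k^2.$$

This proves (2.4). □

## 5 Proof of Theorem 2

Since $\gamma_j$ decays faster than any geometric sequence, admissibility gives

$$\sum_{m\le k}\gamma_{k-m}\varphi(\alpha_m)^i\lesssim\varphi(\alpha_k)^i,\qquad i=1,2.$$

If (a) holds, Lemma 4(b) yields $|\pi_k(\mathcal A)\Phi(e_0)|_k\lesssim\varphi(\alpha_k)$, and (b) follows from (2.4) and Lemma 5. Conversely, (b) and (2.4) imply

$$|e_k-\pi_k(\mathcal A)\Phi(e_0)|_k\lesssim\varphi(\alpha_k)^2,\tag{5.1}$$

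and (a) follows from Lemma 4(b).

To show that (b) implies (c) we argue as in [9, Sect. 8]. Put $\Theta(\lambda)=\sqrt\lambda\,\varphi(\lambda)$. By (1.2) and (3.1), $\|F(x_{k_\delta})-y\|\lesssim\delta$, and for $k<k_\delta$

$$\tfrac12(\tau-1)\delta\le\|F(x_k)-y\|\lesssim\Theta(\alpha_k).$$

Choose $C_1$ such that $\delta<C_1\Theta(\alpha_k)$ for $k<k_\delta$, and let $l$ be the first index with $C_1\Theta(\alpha_l)\le\delta$. Then $k_\delta\le l$. For small $\delta$ we have $\Theta(\alpha_l)\asymp\delta$, and hence $\varphi(\alpha_l)\asymp\psi(\delta)$. By (3.1) and (3.2),

$$\|x_{k_\delta}^\delta-x^\dagger\|\le\|x_{k_\delta}^\delta-x_{k_\delta}\|+\|x_{k_\delta}-x_l\|+\|e_l\|\lesssim\delta\alpha_l^{-1/2}+\varphi(\alpha_l)\lesssim\psi(\delta).$$

Next assume (c). We first note that

$$\psi(s\delta)\lesssim s^\theta\psi(\delta)\quad(s\ge1),\qquad\theta=\frac{2p}{2p+1}<1.\tag{5.2}$$

Indeed, write $\delta=\Theta(\lambda)$ and $s\delta=\Theta(\sigma\lambda)$. The ratio $q=\varphi(\sigma\lambda)/\varphi(\lambda)$ satisfies $q\sqrt\sigma=s$ and $q\lesssim\sigma^p=(s/q)^{2p}$, which gives (5.2).

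If some $e_k$ vanishes, so do all later ones, and (b) is trivial. Otherwise run the method with $y^\delta=y$ and $\delta=\|F(x_k)-y\|/\tau\lesssim\alpha_k^{1/2}t_k$. It stops at an index $k_\delta\le k$, so (3.5) gives, for large $k$,

$$t_{k+1}\lesssim\|e_{k_\delta}\|\le\mathcal E(\delta)\lesssim\psi(C\alpha_k^{1/2}t_k).$$

By (5.2), the numbers $s_k=t_k/\varphi(\alpha_k)$ satisfy $s_{k+1}\lesssim\max(1,s_k)^\theta$. They are therefore bounded, which is (b).

Finally, let $\|E_\lambda\Phi(e_0)\|\asymp\varphi(\lambda)$. By (5.1) and Lemma 4(b), $\|e_k\|\gtrsim\varphi(\alpha_k)$ for large $k$. No $e_k$ can then vanish, so this bound holds for all $k$. Taking $y^\delta=y$ and $l$ as above, we get $\mathcal E(\delta)\ge\|e_{k_\delta}\|\gtrsim\varphi(\alpha_l)\gtrsim\psi(\delta)$. □

## 6 Proof of Theorem 3

(a) For $m<k$ we have $\pi_{m,k}\le\pi_{k-1,k}$, and hence $\lambda^{1/2}(1+\lambda/\alpha_k)^{1/2}\pi_{m,k}(\lambda)\lesssim\alpha_k^{1/2}$. Therefore (4.1) and (3.4) give

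$$|e_k-\pi_k(\mathcal A)e_0|_k\lesssim\sum_{m<k}r^{(k-m)/2}t_m^2=\alpha_k^{1/2}\sum_{m<k}\alpha_m^{-1/2}t_m^2,\tag{6.1}$$

with a constant independent of $e_0$.

If $\Phi(e_0)\in X_\nu$ with $\nu\le1/2$, then $t_m\lesssim\alpha_m^\nu$, and the right side is $\lesssim\alpha_k^\nu\sum_m\alpha_m^\nu\lesssim\alpha_k^\nu$. Lemma 4(b) shows that $e_0\in X_\nu$.

Conversely, let $e_0\in X_\nu$. If $\nu<1/2$, then (6.1) and Lemmas 4(b) and 5 give $t_k\lesssim\alpha_k^\nu$. If $\nu=1/2$, they give $t_k\lesssim\alpha_k^{1/3}$, and inserting this into (6.1) yields $t_k\lesssim\alpha_k^{1/2}$. In both cases Theorem 2 applies.

(b) Let $Tz_j=\sigma_jf_j$, $T^*f_j=\sigma_jz_j$ be a singular system with $z_1=z^*$. The numbers

$$\theta_k=\alpha_k^{1/2}\sum_{m\le k}\frac{\varphi(\alpha_m)}{\alpha_m}=\sum_{m\le k}r^{(k-m)/2}\frac{\varphi(\alpha_m)}{\alpha_m^{1/2}}$$

tend to zero. Choose increasing sequences $j_n\ge2$ and $k_n$ with $r\alpha_{k_n}<\sigma_{j_n}^2\le\alpha_{k_n}$ and $\theta_{k_n}\le4^{-n}$. Then $b=\sum_{n\ge1}2^{-n}f_{j_n}$ satisfies

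$$\|E_{\alpha_{k_n}}T^*b\|\ge2^n r^{1/2}\alpha_{k_n}^{1/2}\theta_{k_n}.\tag{6.2}$$

Define

$$F(x)=Tx+(Tx,f_1)(Tx,b)f_1.$$

Then $F'(x)=Q_xT$, where $Q_x-I$ is a bounded linear function of $x$. So (2.1) holds near zero with $Q(x,z)=Q_xQ_z^{-1}$. Since $\zeta_m-Te_{m+1}$ is a multiple of $f_1$, (3.3) gives, modulo multiples of $z_1$,

$$h_m=-\alpha_m^{-1}\mathcal Ae_{m+1}-c_mT^*b,\qquad c_m=\alpha_m^{-1}(\zeta_m,f_1)(Te_m,f_1).\tag{6.3}$$

Let $e_0=\varepsilon z_1$. Lemma 2 and (3.6) show that $\sum_m\alpha_m^{-1}\|T(e_m-\pi_m(\mathcal A)e_0)\|^2=O(\varepsilon^4)$. Together with (3.4), (3.5) and the Cauchy–Schwarz inequality, this gives

$$\sum_mc_m=\varepsilon^2\sigma_1^2\sum_m\alpha_m^{-1}\pi_m(\sigma_1^2)\pi_{m+1}(\sigma_1^2)+O(\varepsilon^3),$$

which is positive for small $\varepsilon$. Fix such an $\varepsilon$ and suppose that $\mathcal E(\delta)=O(\psi(\delta))$. Then $\|e_m\|\lesssim\varphi(\alpha_m)$ by Theorem 2. Sum (6.3) over $m<k$ and apply $E_{\alpha_k}$, which annihilates $z_1$ for large $k$. We obtain

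$$\|E_{\alpha_k}T^*b\|\lesssim\|e_k\|+\alpha_k\sum_{m<k}\alpha_m^{-1}\|e_{m+1}\|\lesssim\alpha_k^{1/2}\theta_k,$$

contradicting (6.2). □

## 7 Estimates for the potential problem

Let $H=H^2(\Omega)\cap H_0^1(\Omega)$, let $L_a=-\Delta+a:H\to L^2$, and put $L=L_{a^\dagger}$. Since $d\le3$, $H^2$ is an algebra embedded in $C(\overline\Omega)$. For $a$ near $a^\dagger$ in $L^2$, the operator $L_a$ is thus an isomorphism, $F(a)$ is uniformly positive, and

$$F'(a)h=-L_a^{-1}(F(a)h),\qquad F'(a)^*w=-F(a)L_a^{-1}w.$$

Hence $F'(a)=Q_eT$ for $a=a^\dagger+e$, where

$$Q_e^*w=L\Big(\frac{F(a)}{u^\dagger}L_a^{-1}w\Big).\tag{7.1}$$

This operator depends smoothly on $e\in L^2$, which gives (2.1); compare [7].

Both $T$ and $T^*$ are isomorphisms from $L^2$ onto $H$. They map $H^s$ into $H^{s+2}$, and their inverses are second order differential operators with smooth coefficients. In particular, $X_\infty\subset C^\infty(\overline\Omega)$. The compact operator $\mathcal A=u^\dagger L^{-2}u^\dagger$ preserves positivity, so its Rayleigh quotient has a nonnegative maximizer $z^*$.

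Let $S_0=I$, $S_1=T^*$, $S_2=T^*T$, $S_3=T^*TT^*$, and so on. Then $\mathcal R(S_j)=\mathcal R(\mathcal A^{j/2})$.

**Lemma 6** *Let $\omega\in H^1(\Omega)$ and $j\ge0$. If $\omega|_{\partial\Omega}=0$, then $S_j\omega\in X_{j/2+1/4}$. Otherwise $\|E_\lambda S_j\omega\|\asymp\lambda^{j/2+1/8}$.*

*Proof* Let $\mathcal C=S_j^{-1}\mathcal AS_j$, which is $\mathcal A$ for even $j$ and $\mathcal B$ for odd $j$, and let $E'_\lambda$ be its spectral family. Then

$$\|E_\lambda S_j\omega\|^2=\int_0^\lambda s^j\,d\|E'_s\omega\|^2.\tag{7.2}$$

The operator $\mathcal C^{-1/2}$ and the Dirichlet Laplacian have the same domain $H$, with equivalent norms. By the Heinz inequality (see [2]), $\mathcal C^{-1/4}$ has domain $H_0^1$, and $\|\mathcal C^{-1/4}z\|\asymp\|z\|_{H^1}$. Thus $\|E'_\lambda z\|\lesssim\lambda^{1/4}\|z\|_{H^1}$ for $z\in H_0^1$, which proves the first assertion.

For general $\omega\in H^1$, the $L^2$ norm of $\omega$ on the boundary strip of width $\ell$ is $O(\ell^{1/2})$. Hence $z=\omega\min(1,\operatorname{dist}(\cdot,\partial\Omega)/\ell)\in H_0^1$ satisfies $\|\omega-z\|\lesssim\ell^{1/2}$ and $\|z\|_{H^1}\lesssim\ell^{-1/2}$. Taking $\ell=\lambda^{1/4}$ gives $\|E'_\lambda\omega\|\lesssim\lambda^{1/8}$. A dyadic summation now yields

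$$\|(I-E'_\lambda)\omega\|_{H^1}^2\lesssim\int_{s>\lambda}s^{-1/2}\,d\|E'_s\omega\|^2\lesssim\lambda^{-1/4}.$$

Since $(I-E'_\lambda)\omega\in H_0^1$, the multiplicative trace inequality gives

$$\|\omega\|_{L^2(\partial\Omega)}^2=\|E'_\lambda\omega\|_{L^2(\partial\Omega)}^2\lesssim\|E'_\lambda\omega\|\,\|E'_\lambda\omega\|_{H^1}\lesssim\lambda^{-1/8}\|E'_\lambda\omega\|.$$

If the trace is nonzero, we conclude that $\|E'_\lambda\omega\|\asymp\lambda^{1/8}$. The upper bound follows from (7.2). For the lower bound, restrict the integral to $(c\lambda,\lambda]$ with a small fixed $c>0$. □

The next lemma shows that the correction $\Phi(e_0)-e_0$ is smoother than the convergence rate alone would indicate. We put $\eta_m=u_m-u^\dagger$.

**Lemma 7** *Let $\Phi(e_0)\in X_\nu$ with $\nu\ge1/2$. Then $\Phi(e_0)=e_0+T^*\xi$, where $\xi\in H^1$ and*

$$\xi|_{\partial\Omega}=\frac2{g^2}\sum_{m=0}^\infty\partial_n\eta_m\,\partial_nh_m\quad\text{in }L^2(\partial\Omega).\tag{7.3}$$

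*If also $e_0\in C^\infty(\overline\Omega)$, then $\Phi(e_0)\in H^s$ for all integers $s<8\nu$.*

*Proof* By Theorem 2, $t_m\lesssim\alpha_m^\nu$. Decreasing $\nu$ by an arbitrarily small amount, we may assume that $\nu>3/8$ and $4\nu\notin\mathbb Z$. Write $\alpha=\alpha_m$ and, for integers $s\ge0$,

$$\|z\|_{(s)}=\|z\|+\alpha^{s/4}\|z\|_{H^s}.$$

By interpolation, these norms increase with $s$ up to constants, and $\|\nabla z\|_{(s)}\lesssim\alpha^{-1/4}\|z\|_{(s+1)}$. We also have

$$\|zz'\|_{(s)}\lesssim\alpha^{-1/2}\|z\|_{(s)}\|z'\|_{(\max(s,2))},\tag{7.4}$$

$$\|z\|_{(s+2)}\lesssim\|z\|+\alpha^{1/2}\|Lz\|_{(s)}\qquad(z\in H).\tag{7.5}$$

For $s\le2$, (7.4) holds because $H^2$ functions are multipliers on $H^s$. For $s>2$ it follows from the Moser inequality $\|zz'\|_{H^s}\lesssim\|z\|_{H^s}\|z'\|_{H^2}+\|z\|_{H^2}\|z'\|_{H^s}$. Estimate (7.5) is elliptic regularity.

*Step 1: bounds for the iterates.* Let $L_m=L+e_m$ and $v_m=L_m^{-1}\zeta_m$. The functions $\eta_m,\zeta_m,v_m$ lie in $H$ and satisfy

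$$L_m\eta_m=-u^\dagger e_m,\quad L_m\zeta_m=-u^\dagger e_{m+1}-\eta_mh_m,\quad L_mv_m=\zeta_m,\quad\alpha h_m=u_mv_m.\tag{7.6}$$

In $L^2$ we know that $\|\eta_m\|+\|\zeta_m\|\lesssim\alpha^{\nu+1/2}$ and $\|v_m\|\lesssim\alpha\|h_m\|\lesssim\alpha^{\nu+1}$. Suppose that for some $s\ge0$

$$\|e_m\|_{(s)}\lesssim\alpha^\nu\quad\text{for all }m.\tag{7.7}$$

The same bound then holds for $h_m$. Elliptic regularity applied to (7.6) shows that $\eta_m,\zeta_m,v_m,h_m\in H^{s+2}$. By (7.4), $\alpha^{1/2}\|e_mz\|_{(s)}\lesssim\alpha^\nu\|z\|_{(s+2)}$, so for large $m$ (7.5) remains valid with $L_m$ in place of $L$. Using the equations (7.6) in order, we obtain

$$\|\eta_m\|_{(s+2)}+\|\zeta_m\|_{(s+2)}\lesssim\alpha^{\nu+1/2},\qquad\|v_m\|_{(s+2)}\lesssim\alpha^{\nu+1},\qquad\|h_m\|_{(s+2)}\lesssim\alpha^\nu.\tag{7.8}$$

In particular, $\|h_m\|_{H^{s+1}}\lesssim\alpha^{\nu-(s+1)/4}$. If $s+1<4\nu$, the identity $e_m=-\sum_{i\ge m}h_i$ gives (7.7) for $s+1$. If $s+1>4\nu$ and $e_0$ is smooth, the identity $e_m=e_0+\sum_{i<m}h_i$ does the same. Since (7.7) holds for $s=0$, it always holds for $s=1$, and it holds for every $s$ when $e_0$ is smooth.

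*Step 2: the nonlinear term.* Let $s\ge1$ satisfy (7.7), and put $p_m=\eta_m/u^\dagger$. By (7.1), $Q_{e_m}^*\zeta_m=L((1+p_m)v_m)$. Since $Lv_m=\zeta_m-e_mv_m$, this gives

$$w_m=(Te_{m+1}-\zeta_m)-p_m\zeta_m+(1+p_m)e_mv_m+v_m\Delta p_m+2\nabla p_m\cdot\nabla v_m.\tag{7.9}$$

The first term lies in $H$, has $L^2$ norm $\lesssim\alpha^{2\nu+1/2}$ by (3.4), and satisfies

$$L(Te_{m+1}-\zeta_m)=\eta_mh_m+e_m\zeta_m.$$

We apply (7.5) to this term and estimate all products by (7.4), (7.7) and (7.8). The result is

$$\|w_m\|_{(s)}\lesssim\alpha^{2\nu+1/2}.\tag{7.10}$$

All terms in (7.9) except the last have zero trace. On $\partial\Omega$ we have $p_m=v_m=0$, $\partial_np_m=\partial_n\eta_m/g$ and $\partial_nv_m=\alpha\,\partial_nh_m/g$. Hence

$$\alpha^{-1}w_m|_{\partial\Omega}=2g^{-2}\partial_n\eta_m\,\partial_nh_m.\tag{7.11}$$

*Step 3: summation.* By (4.2),

$$\Phi(e_0)=e_0+\sum_mT^*\xi_m,\qquad\xi_m=\alpha^{-1}(\chi_m/\pi_m)(\mathcal B)w_m.$$

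Choose $N\ge1$ with $4N-4<s\le4N$. By (3.7), $1/\pi_m$ is a polynomial in $\lambda/\alpha$ whose coefficients $c_{m,i}\ge0$ have uniformly bounded sum, and $c_{m,0}=1$. Therefore

$$\frac{\chi_m}{\pi_m}(\lambda)=\sum_{i<N}c_{m,i}\Big(\frac\lambda\alpha\Big)^i+\Big(\frac\lambda\alpha\Big)^N\beta_m(\lambda),\qquad|\beta_m(\lambda)|\lesssim\min(1,\alpha/\lambda).$$

As $\mathcal B$ gains four derivatives, $\|(\mathcal B/\alpha)^iw_m\|_{H^s}\lesssim\alpha^{-s/4}\|w_m\|_{(s)}$ for $i<N$. The remainder $z=(\mathcal B/\alpha)^N\beta_m(\mathcal B)w_m$ satisfies

$$\|z\|_{H^{4N}}\lesssim\alpha^{-N}\|w_m\|,\qquad\|z\|_{H^{4N-4}}\lesssim\alpha^{1-N}\|w_m\|.$$

Interpolation and (7.10) now give

$$\|\xi_m\|_{H^s}\lesssim\alpha^{2\nu-1/2-s/4}.$$

Thus $\xi=\sum_m\xi_m$ converges in $H^s$ if $s<8\nu-2$, and in particular in $H^1$. This proves both regularity assertions. Finally, $\xi_m-\alpha^{-1}w_m\in\mathcal R(\mathcal B)\subset H$, so (7.3) follows from (7.11). □

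It remains to find the leading term of the series (7.3).

**Lemma 8** *The formula*

$$q(z)=\sum_{m=0}^\infty\partial_n\big(T\pi_m(\mathcal A)z\big)\,\partial_n\big((\pi_{m+1}-\pi_m)(\mathcal A)z\big)$$

*defines a continuous quadratic map $q:H\to L^1(\partial\Omega)$ with $q(z^*)\ne0$. If $e_0\in H$ and $\varepsilon=\|e_0\|_{H^2}$ is small, then*

$$\sum_m\partial_n\eta_m\,\partial_nh_m=q(e_0)+O(\varepsilon^3)\quad\text{in }L^1(\partial\Omega).$$

*Proof* Put $\bar e_m=\pi_m(\mathcal A)e_0$ and $\bar h_m=\bar e_{m+1}-\bar e_m=-\alpha_m^{-1}T^*T\bar e_{m+1}$. Since $\|E_\lambda e_0\|\lesssim\varepsilon\lambda^{1/2}$, Lemma 4(b) gives $|\bar e_m|_m\lesssim\varepsilon\alpha_m^{1/2}$. Consequently

$$\|T\bar e_m\|_{H^2}\lesssim\varepsilon\alpha_m^{1/2},\qquad\|\bar h_m\|_{H^2}\lesssim\varepsilon.$$

Since $\partial_n:H^2\to L^2(\partial\Omega)$ is bounded, $q$ is well defined and continuous.

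For small $\varepsilon$, (3.5), (6.1) and the second part of Lemma 5 give $t_m\lesssim\varepsilon\alpha_m^{1/3}$. Inserting this into (6.1) yields $|e_m-\bar e_m|_m\lesssim\varepsilon^2\alpha_m^{1/2}$. Hence $t_m\lesssim\varepsilon\alpha_m^{1/2}$ and $\|w_m\|\lesssim\varepsilon^2\alpha_m^{3/2}$. We also have $\|\eta_m\|_{H^2}\lesssim\|e_m\|$ and

$$L(\eta_m-Te_m)=-e_m\eta_m,\qquad\alpha_m(h_m-\bar h_m)=T^*\big(w_m-T(e_{m+1}-\bar e_{m+1})\big).$$

It follows that $\|\eta_m-T\bar e_m\|_{H^2}\lesssim\varepsilon^2\alpha_m^{1/2}$ and $\|h_m-\bar h_m\|_{H^2}\lesssim\varepsilon^2$. Summing the products gives the expansion.

Finally, let $\mathcal Az^*=\lambda^*z^*$. Hopf's lemma, applied to

$$-Tz^*=L^{-1}(u^\dagger z^*)\qquad\text{and}\qquad\lambda^*z^*/u^\dagger=L^{-1}(-Tz^*),$$

shows that $\partial_n(Tz^*)$ and $\partial_nz^*$ vanish nowhere on $\partial\Omega$. The function $q(z^*)$ is their product times $\sum_m\pi_m(\lambda^*)(\pi_{m+1}(\lambda^*)-\pi_m(\lambda^*))<0$. □

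## 8 Proof of Theorem 4

(a) For $\nu\le1/2$ this follows from Theorems 2 and 3(a). Let $1/2<\nu\le5/8$. If either $e_0$ or $\Phi(e_0)$ belongs to $X_\nu$, then $\Phi(e_0)\in X_{1/2}$ by Theorem 3(a). Lemmas 6 and 7 give $\Phi(e_0)-e_0\in X_{5/8}$, so both belong to $X_\nu$. Now apply Theorem 2.

(b) Suppose first that $e_0|_{\partial\Omega}\not\equiv0$. By Lemma 6, $\|E_\lambda e_0\|\asymp\lambda^{1/8}$, and so $t_k\lesssim\alpha_k^{1/8}$. Then (2.4), (6.1) and Lemma 4(b) show that $\Phi(e_0)-e_0\in X_{1/4}$. Thus $\|E_\lambda\Phi(e_0)\|\asymp\lambda^{1/8}$, and Theorem 2 gives $\mathcal E(\delta)\asymp\delta^{1/5}$.

If $e_0|_{\partial\Omega}=0$, then $e_0=T^*\omega_0$ with $\omega_0=-L(e_0/u^\dagger)$. By Theorem 3(a) and Lemma 7,

$$\Phi(e_0)=S_1(\omega_0+\xi),\qquad(\omega_0+\xi)|_{\partial\Omega}=\kappa.\tag{8.1}$$

Suppose now that $\Phi(e_0)=S_j\omega$ for some $j\ge1$ and $\omega\in L^2$. Lemma 7 with $\nu=j/2$ gives $\Phi(e_0)\in H^{2j+1}$, since $2j+1<4j$. Hence $\omega\in H^1$, and there are two cases.

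- If $\omega$ has nonzero trace, Lemma 6 gives $\|E_\lambda\Phi(e_0)\|\asymp\lambda^{(4j+1)/8}$. By Theorem 2, $\mathcal E(\delta)\asymp\delta^{(4j+1)/(4j+5)}$.
- If $\omega$ has zero trace, then $\Phi(e_0)\in X_{j/2+1/4}$. Lemma 7 now gives $\Phi(e_0)\in H^{2j+2}$. Thus $\omega\in H=\mathcal R(T)=\mathcal R(T^*)$, and so $\Phi(e_0)\in\mathcal R(S_{j+1})$.

If the first case never occurs, then $\Phi(e_0)\in X_\infty$, and $\mathcal E(\delta)=O(\delta^\theta)$ for all $\theta<1$. By (8.1), the first case occurs at $j=1$ exactly when $\kappa\not\equiv0$.

(c) Let $e_0=\varepsilon z$ with $z\in X_\infty$. Then $e_0$ is smooth and $\omega_0\in\mathcal R(T)=H$, so the first term in (2.6) vanishes. By Lemma 8,

$$\kappa=2g^{-2}\varepsilon^2q(z)+O(\varepsilon^3).$$

Part (b) therefore gives $\mathcal E(\delta)\asymp\delta^{5/9}$ for small $\varepsilon$ whenever $q(z)\ne0$. This holds for $z=z^*$. The polynomial $s\mapsto q(z'+sz^*)$ has degree two, with leading coefficient $q(z^*)$, and so it has at most two zeros.

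(d) Since $\Phi(e_0)=\varepsilon z^*\in X_\infty$, the rate follows from Theorem 2. We have $\|e_0\|\le2\varepsilon$, so (2.4), (3.5) and the second part of Lemma 5 give $t_m\lesssim\varepsilon\alpha_m^{1/2}$. The element $\xi$ of Lemma 7 thus satisfies $\|\xi\|\lesssim\sum_m\alpha_m^{-1}\|w_m\|\lesssim\varepsilon^2$. Hence

$$e_0=\varepsilon z^*-T^*\xi\in H,\qquad\|e_0-\varepsilon z^*\|_{H^2}\lesssim\varepsilon^2.$$

By (7.3) and Lemma 8, $\xi|_{\partial\Omega}=2g^{-2}\varepsilon^2q(z^*)+O(\varepsilon^3)\ne0$. Lemma 6 gives $\|E_\lambda e_0\|\asymp\lambda^{5/8}$. Elements of $\mathcal R(\mathcal A^{5/8})$ have spectral tails $o(\lambda^{5/8})$, so $e_0$ is not among them. □

## 9 Comparison with numerical examples

The experiments in [9, Sect. 9] concern (2.5) on $\Omega=(0,1)$. Our results are local, and we have not verified that the initial errors used there lie in $U$. The following comparison is therefore only an illustration.

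In Example 1 of [9], $e_0=4t(1-t)$ belongs to $X_{5/8}$ by Lemma 6. Theorem 4(a) thus suggests the rate $\delta^{5/9}$, rather than the rate $\delta^{1/2}$ expected there. For $\tau=1.1$, the errors reported at $\delta=10^{-5}$ and $10^{-6}$ are $1.60\times10^{-3}$ and $4.53\times10^{-4}$. Their ratio is $3.53$, compared with $10^{5/9}\approx3.59$ and $10^{1/2}\approx3.16$.

In Example 2 of [9], the first initial error lies in $\mathcal R(\mathcal A)$, but the observed convergence is slower than the linear prediction $\delta^{2/3}$. Here the first term in (2.6) vanishes. We have not evaluated the series for that particular initial guess, but Theorem 4(c) shows that the series alone can reduce the rate, and that it then reduces it to exactly $\delta^{5/9}$.

## References

1. Albani, V., Elbau, P., de Hoop, M.V., Scherzer, O.: Optimal convergence rates results for linear inverse problems in Hilbert spaces. Numer. Funct. Anal. Optim. **37**, 521–540 (2016)
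2. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
3. Foias, C., Saut, J.C.: Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds. Indiana Univ. Math. J. **33**, 459–477 (1984)
4. Hanke, M.: A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. Inverse Probl. **13**, 79–95 (1997)
5. Hanke, M.: The regularizing Levenberg–Marquardt scheme is of optimal order. J. Integral Equations Appl. **22**, 259–283 (2010)
6. Hanke, M., Groetsch, C.W.: Nonstationary iterated Tikhonov regularization. J. Optim. Theory Appl. **98**, 37–53 (1998)
7. Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math. **72**, 21–37 (1995)
8. Hochbruck, M., Hönig, M.: On the convergence of a regularizing Levenberg–Marquardt scheme for nonlinear ill-posed problems. Numer. Math. **115**, 71–79 (2010)
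9. Jin, Q.: On a regularized Levenberg–Marquardt method for solving nonlinear inverse problems. Numer. Math. **115**, 229–259 (2010)
10. Jin, Q.: A general convergence analysis on inexact Newton method for nonlinear inverse problems. arXiv:1010.3435 (2010)
11. Jin, Q.: On the order optimality of the regularization via inexact Newton iterations. Numer. Math. **121**, 237–260 (2012)
12. Jin, Q.: On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces. arXiv:2405.08269 (2024)
13. Jin, Q., Tautenhahn, U.: On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. Numer. Math. **111**, 509–558 (2009)
14. Miyakawa, T., Schonbek, M.E.: On optimal decay rates for weak solutions to the Navier–Stokes equations in $\mathbb R^n$. Math. Bohem. **126**, 443–455 (2001)
15. Neubauer, A.: On converse and saturation results for Tikhonov regularization of linear ill-posed problems. SIAM J. Numer. Anal. **34**, 517–527 (1997)
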